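# Sharp Operator-Norm Rates for Tuning-Free Estimation of Ill-Conditioned Gaussian Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax rate for estimating a sparse Gaussian precision matrix in spectral norm when its smallest eigenvalue is unrestricted. Suppose that the graph has $d$ nodes, degree $k$, spectral radius $\rho$ and coloring number $a$, that the entries are at most $A$, and that the eigenvalues are at most $B$. For $d\ge k^7$, the rate from $n$ observations is
$$\min\Big\{B,\;A\rho\sqrt{\frac{\log d}{n}}+\sqrt{aAB}\;\frac{k\log d}{n}\Big\}.$$
The upper bound comes from a tuning-free procedure. It removes the condition number assumption from the TIGER theorem of Liu and Wang, lowers the required sample size from $k^2\log d$ to $k\log d$, and gains a factor of order at least $\sqrt{B/A}$. The lower bound rests on a new construction with nested random trees. It shows that the second term, which can exceed the first by a power of $k$, is unavoidable for every estimator.

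## 1 Introduction

Suppose we observe $n$ independent copies of $X\sim N_d(0,\Sigma)$. The zeros of the precision matrix $\Theta:=\Sigma^{-1}$ are the missing edges of the conditional independence graph of $X$. We study how accurately $\Theta$ can be estimated in operator norm when each of its columns has at most $k$ nonzero entries and $d$ may be much larger than $n$.

Many estimators regress each variable on the others, following Meinshausen and Bühlmann (2006). Yuan (2010) and Cai et al. (2011) obtain operator-norm bounds for estimators based on linear programming. Liu and Wang (2012) and Sun and Zhang (2013) use scale-free versions of the Lasso, whose penalty level involves no unknown quantity. Theorem 2 of Liu and Wang (2012) states that their TIGER estimator has spectral and matrix $L_1$ error
$$O_P\Big(k\|\Theta\|_2\sqrt{\frac{\log d}{n}}\Big).\tag{1}$$
It assumes a bounded condition number, $k^2\log d=o(n)$, and a growth condition on the variances. Cai et al. (2016) prove a matching lower bound for well-conditioned matrices, and Ren et al. (2015) find the optimal entrywise rate under a bounded spectrum.

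Eigenvalue assumptions exclude simple models such as random walks and groups of nearly collinear variables. Misra et al. (2020) and Kelner et al. (2020) show that they are unnecessary for recovering the graph. Here we settle the corresponding question for estimation in operator norm.

Write $A:=\|\Theta\|_{\max}$ and $B:=\|\Theta\|_2$. A bounded condition number forces $A\asymp B$, but in general the ratio $M:=B/A$ can be of order $k$. We construct a tuning-free, positive definite estimator $\widehat\Theta$ that satisfies, with high probability,
$$\|\widehat\Theta-\Theta\|_2\le\|\widehat\Theta-\Theta\|_1\le C\Big(Ak\sqrt{\frac{\log d}{n}}+\sqrt{AB}\;\frac{k^{3/2}\log d}{n}\Big).\tag{2}$$
The constant is absolute, and the only assumption is $n\ge Ck\log d$. The right side is at most a constant times $M^{-1/2}$ times the rate in (1).

Our main result is that both terms of (2) are sharp, for every value of $M$. Consequently, the error can be made negligible compared with $B$ if and only if
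$$n\gg\Big(\frac{k^2}{M^2}+\frac{k^{3/2}}{M^{1/2}}\Big)\log d.\tag{3}$$
Thus the familiar requirement $n\gg k^2\log d$ is specific to bounded $M$. The threshold has an elbow at $M=k^{1/3}$, where it is of order $k^{4/3}\log d$.

We prove these statements in a form that also covers graphs with hubs. The first term is then governed by the spectral radius of the graph, and the second by its degree and coloring number. For example, over all graphs of spectral radius at most $\rho$, consistency relative to $\|\Theta\|_2$ requires exactly $n\gg\rho^{5/2}\log d$.

These results concern statistical limits. Unlike TIGER, our procedure uses exhaustive search, and the lower bounds assume $d\ge k^7$.

Section 2 fixes notation and Section 3 describes the procedure. Section 4 states the results and compares them with earlier work. All proofs are in the appendix.

## 2 Background

### 2.1 Notations

Let $[d]:=\{1,\dots,d\}$ and let $e_1,\dots,e_d$ be the canonical basis. For a matrix, $\|\cdot\|_1$ is the largest absolute column sum, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_{\max}$ is the largest absolute entry, and $\|\cdot\|_{\mathsf F}$ is the Frobenius norm. The subscript $*j$ selects column $j$.

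For $y,z\in\mathbb R^n$ we put $\langle y,z\rangle_n:=y^Tz/n$ and $\|y\|_n^2:=\langle y,y\rangle_n$. For $u\in\mathbb R^d$ we put $\|u\|_\Sigma^2:=u^T\Sigma u$, and $\|u\|_0$ is the number of nonzero entries. The letters $c$ and $C$ denote positive absolute constants.

### 2.2 Column-by-Column Regression

Let $\mathbf X\in\mathbb R^{n\times d}$ be the data matrix, and let $\mathcal P_S$ be the orthogonal projection onto the span of its columns indexed by $S$. The residual of the population regression of variable $j$ on the others is
$$\epsilon_j:=\mathbf X\Theta_{*j}/\Theta_{jj}\sim N_n(0,\sigma_j^2\mathbf I),\qquad\sigma_j^2:=1/\Theta_{jj}.$$
It is independent of the columns of $\mathbf X$ other than the $j$th.

### 2.3 Three Measures of Sparsity

Let $\mathbf S(\Theta)$ be the 0–1 matrix that marks the nonzero entries of $\Theta$, including the diagonal. We use three quantities.

* The *degree* is $k(\Theta):=\|\mathbf S(\Theta)\|_1$.
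* The *spectral radius* is $\rho(\Theta):=\|\mathbf S(\Theta)\|_2$.
* The *coloring number* $a(\Theta)$ is the least integer $a$ such that, in some ordering of the variables, every column has at most $a$ nonzero entries on or above the diagonal. It equals one plus the degeneracy of the graph.

For every positive definite $\Theta$,
$$a\le\rho\le k,\qquad\sqrt k\le\rho\le2\sqrt{ak},\qquad\|\Theta\|_{\max}\le\|\Theta\|_2\le a\|\Theta\|_{\max}.\tag{4}$$
Indeed, some principal submatrix of $\mathbf S(\Theta)$ has all column sums at least $a$, which gives $a\le\rho$. The bound $\rho\le2\sqrt{ak}$ follows from Lemma 9 below. For the last inequality, greedy coloring splits any vector $x$ into $a$ parts $x_l$ supported on independent sets, and $x^T\Theta x\le a\sum_lx_l^T\Theta x_l$. The remaining inequalities are immediate.

## 3 Method

We collect all precision matrices whose residuals look like noise, and then select the sparsest. Throughout,
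$$\lambda:=20\sqrt{\frac{\log d}{n}},\qquad\bar k:=\Big\lfloor\frac1{16\lambda^2}\Big\rfloor .$$
We have not optimized numerical constants.

### 3.1 Contrast Vectors

Fix $j$, and let $\mathcal V_j$ be the set of nonzero $v\in\mathbb R^d$ with $v_j=0$ and $\|v\|_0\le\bar k$. Almost surely, $\mathbf Xv\ne0$ on $\mathcal V_j$. For $i\ne j$ put
$$\omega_{ij}:=\max_{v\in\mathcal V_j}\frac{v_i}{\|\mathbf Xv\|_n}.$$
Among all families $z=(z_i)_{i\ne j}$ in $\mathbb R^n$ with $\|z_i\|_n\le2\omega_{ij}$, let $(z_{ij})_{i\neq j}$ minimize
$$b_j(z):=\max_{v\in\mathcal V_j}\frac{\big\{\sum_{i:\,v_i\ne0}(v_i-\langle z_i,\mathbf Xv\rangle_n)^2\big\}^{1/2}}{\sqrt{\|v\|_0}\;\|\mathbf Xv\|_n}.\tag{5}$$
Denote the minimum by $\widehat b_j$. These vectors read off the coordinates of a sparse $v$ from $\mathbf Xv$, with an error controlled by the prediction norm. They are computed without the $j$th column of the data.

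### 3.2 Precision Matrix Estimation

Let $\mathcal C$ be the set of symmetric positive definite matrices $\Theta'$ such that, for every $j$, the residual $\epsilon_j':=\mathbf X\Theta'_{*j}/\Theta'_{jj}$ passes three tests:

* **(T1)** $\big|\Theta'_{jj}\|\epsilon_j'\|_n^2-1\big|\le\lambda$.
* **(T2)** $\|\mathcal P_S\epsilon_j'\|_n\le\lambda\sqrt{|S|}\,\|\epsilon_j'\|_n$ for all $S\subset[d]\setminus\{j\}$ with $|S|\le\bar k$.
* **(T3)** $|\langle z_{ij},\epsilon_j'\rangle_n|\le\lambda\|z_{ij}\|_n\|\epsilon_j'\|_n$ for all $i\ne j$.

We define two estimators,
$$\widehat\Theta\in\operatorname*{argmin}_{\Theta'\in\mathcal C}k(\Theta'),\qquad\widetilde\Theta\in\operatorname*{argmin}_{\Theta'\in\mathcal C}\rho(\Theta'),$$
and set both to the identity if $\mathcal C$ is empty. Neither needs any input besides the data. All sets involved are semialgebraic, so ties can be broken measurably.

## 4 Theoretical Properties

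We work with the class
$$\mathcal M(k,\rho,a,A,B):=\big\{\Theta\succ0:\ k(\Theta)\le k,\ \rho(\Theta)\le\rho,\ a(\Theta)\le a,\ \|\Theta\|_{\max}\le A,\ \|\Theta\|_2\le B\big\}.$$
It places no restriction on the smallest eigenvalue or on the marginal variances. Define
$$R:=\min\Big\{B,\;A\rho\sqrt{\frac{\log d}{n}}+\sqrt{aAB}\;\frac{k\log d}{n}\Big\}.\tag{6}$$

### 4.1 Upper and Lower Bounds

**Theorem 1** (Spectral and $L_1$ norm rates). *Let $d\ge3$, $\Theta\succ0$, $k(\Theta)\le k$ and $n\ge12800\,k\log d$. Put $A:=\|\Theta\|_{\max}$ and $B:=\|\Theta\|_2$. With probability at least $1-3d^{-2}$, we have $\Theta\in\mathcal C$, and every $\Theta'\in\mathcal C$ with $k(\Theta')\le k$ satisfies*
$$\|\Theta'-\Theta\|_2\le C\Big(A\rho\sqrt{\frac{\log d}{n}}+\sqrt{aAB}\;\frac{k\log d}{n}\Big),\tag{7}$$
$$\|\Theta'-\Theta\|_1\le C\Big(Ak\sqrt{\frac{\log d}{n}}+\sqrt{AB}\;\frac{k^{3/2}\log d}{n}\Big),\tag{8}$$
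*where $\rho:=\max\{\rho(\Theta),\rho(\Theta')\}$ and $a:=\max\{a(\Theta),a(\Theta')\}$. In particular, $\widehat\Theta$ satisfies (2).*

*Proof.* See Appendix D.1. □

Theorem 1 gives error at most $CR$ on $\mathcal M(k,\rho,a,A,B)$ for every $n$, provided $B\le aA$. If $R=B$ or $n<12800\,k\log d$, then $R\ge cB$ and the zero matrix suffices. Otherwise, take any member of $\mathcal C$ that meets the three sparsity constraints. The next theorem shows that this rate cannot be improved.

**Theorem 2** (Minimax lower bound). *Let $k$ and $a$ be integers, and assume*
$$16\le a\le\rho,\qquad\sqrt k\le\rho\le\sqrt{ak},\qquad 0<A\le B\le aA,\qquad d\ge k^7.\tag{9}$$
*For every $n\ge1$ and every estimator $\overline\Theta$,*
$$\sup_{\Theta\in\mathcal M(k,\rho,a,A,B)}\mathbb P_\Theta\big(\|\overline\Theta-\Theta\|_2\ge cR\big)\ge\frac1{24}.$$

*Proof.* See Appendix D.2. □

By (4), the first three conditions in (9) cover all possible values of the five parameters, up to constant factors.

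### 4.2 Consequences

**Corollary 3** (Bounded degree). *Let $k\ge16$, $d\ge k^7$ and $A\le B\le kA$. Over all $\Theta\succ0$ with $k(\Theta)\le k$, $\|\Theta\|_{\max}\le A$ and $\|\Theta\|_2\le B$, the minimax rate in both the spectral and the $L_1$ norm is*
$$\min\Big\{B,\;Ak\sqrt{\frac{\log d}{n}}+\sqrt{AB}\;\frac{k^{3/2}\log d}{n}\Big\}.$$
*The estimator $\widehat\Theta$ attains this rate whenever the zero matrix does not.*

*Proof.* Take $a=\rho=k$ in Theorems 1 and 2. For the $L_1$ lower bound, replace an estimator by the symmetric matrix nearest to it in $L_1$ norm. This at most doubles the error, and $\|\cdot\|_2\le\|\cdot\|_1$ for symmetric matrices. □

Dividing this rate by $B$ gives the threshold (3). When the graph has hubs, the second term of (6) matters even if $A=B$.

**Corollary 4** (Bounded spectral radius). *Let $\rho\ge16$ be an integer and $d\ge\rho^{14}$. Over all $\Theta\succ0$ with $\rho(\Theta)\le\rho$ and $\|\Theta\|_2\le1$, the minimax rate in spectral norm is*
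$$\min\Big\{1,\;\rho\sqrt{\frac{\log d}{n}}+\frac{\rho^{5/2}\log d}{n}\Big\}.$$
*The estimator $\widetilde\Theta$ attains this rate whenever the zero matrix does not.*

*Proof.* By (4), this class is $\mathcal M(\rho^2,\rho,\rho,1,1)$. If $\Theta\in\mathcal C$, then $\rho(\widetilde\Theta)\le\rho$, and hence $k(\widetilde\Theta)\le\rho^2$ and $a(\widetilde\Theta)\le\rho$. Apply Theorems 1 and 2. □

The proof of Theorem 2 uses nearly singular matrices. For bounded degree, they are needed only for one logarithmic factor. The next result gives the dependence on the condition number when that number is finite.

**Theorem 5** (Finite condition number). *Let $k\ge16$, $d\ge k^7$ and $4\le\xi\le k$. Consider all $\Theta\succ0$ with $k(\Theta)\le k$, $\|\Theta\|_{\max}\le1$ and condition number at most $\xi$. The minimax rate in spectral norm lies between*
$$c\min\Big\{\xi,\;k\sqrt{\frac{\log d}{n}}+\frac{\sqrt\xi\,k^{3/2}}{n}\Big\}\quad\text{and}\quad C\min\Big\{\xi,\;k\sqrt{\frac{\log d}{n}}+\frac{\sqrt\xi\,k^{3/2}\log d}{n}\Big\}.$$

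*Proof.* See Appendix D.3. □

### 4.3 Discussion

The closest upper bound is Theorem 2 of Sun and Zhang (2013). It yields the first term of (2) when $k^2\log d/n$ is small, with constants that depend on an invertibility condition for the correlation matrix. A refinement there contains a term of order $\|\Theta\|_1k\log d/n$, which is no larger than our second term and is dominated in their regime. Theorem 1 needs no invertibility condition. It also covers $k\log d\lesssim n\ll k^2\log d$, where the second term can dominate.

The minimax theorem of Cai et al. (2016) assumes a bounded condition number and $k=o(n^{1/2}(\log d)^{-3/2})$. It corresponds to $A\asymp B$ and $a=\rho=k$, where the second term of (6) never matters. Our lower bound for the first term adapts their method, which originates in Cai and Zhou (2012). The use of the adjacency matrix to measure sparsity goes back to El Karoui (2008), for covariance matrices.

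Ren et al. (2015) discovered that $k$ undetectable neighbors make a single entry uncertain by $k\log d/n$. This is the starting point of our lower bound for the second term. Take $A=1$ and $a=k$. Applying their idea to one group of strongly coupled variables gives the lower bound $Mk\log d/n$, while summing entrywise errors would suggest $k^2\log d/n$. The true order is the geometric mean of the two. To reach it, we make many rows share their hidden neighbors while keeping the sharing undetectable. Exponential tails for overlaps on trees were used for detection lower bounds by Arias-Castro et al. (2008). The nested construction of Appendix B is, to our knowledge, new.

The procedure combines several known ideas. Contrast vectors computed from the design appear in Juditsky and Nemirovski (2011), Zhang and Zhang (2014), and Javanmard and Montanari (2014). Normalizing by the residual follows Belloni et al. (2011) and Gautier and Tsybakov (2011). Selecting the sparsest feasible point follows Mazumder and Radchenko (2017). What frees the analysis from eigenvalue conditions is the use of the prediction norm in (5).

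Finally, we do not claim that (2) is attainable in polynomial time. Kelner et al. (2024) give evidence that efficient algorithms need nearly $k^2$ observations to learn some ill-conditioned graphical models.

## 5 Conclusions

Sparse precision matrices can be estimated in operator norm without tuning and without any assumption on their conditioning. The optimal rate (6) has two terms, and the second is invisible in the well-conditioned theory for bounded degree. Two questions remain open: the rate when $k$ exceeds $d^{1/7}$, and the exact logarithmic factor in Theorem 5.

## A Appendix: Proofs

### A.1 Preliminaries

We use the following standard facts.

**(F1)** For $p\le n$, the singular values of an $n\times p$ standard Gaussian matrix lie within $\sqrt p+x$ of $\sqrt n$ with probability at least $1-2e^{-x^2/2}$ (Davidson and Szarek, 2001, Theorem II.13).

**(F2)** If $u$ is uniform on the unit sphere of $\mathbb R^n$, then $\mathbb P(|u_1|>x)\le2e^{-nx^2/2}$ (Ball, 1997, Lemma 2.2).

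**(F3)** We have $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and $\mathrm{KL}\le\chi^2$. The two error probabilities of any test sum to at least $1-\mathrm{TV}$.

**(F4)** A mixture of the laws $N(\mu,\mathbf V)$ over $\mu$ satisfies $1+\chi^2=\mathbb E\exp(\mu^T\mathbf V^{-1}\mu')$ relative to $N(0,\mathbf V)$, where $\mu'$ is an independent copy of $\mu$.

**(F5)** The squared spectral norm of a matrix is at most the product of its largest absolute row sum and its largest absolute column sum.

### A.2 Technical Lemmas

Lemmas 6–8 and 13 assume the conditions of Theorem 1. These imply $2k\le\bar k$, and by definition $\lambda\sqrt{\bar k}\le1/4$. For $T\subset[d]$, let
$$W_T:=\operatorname{span}\{e_i,\Theta_{*i}:i\in T\}.$$

**Lemma 6.** *Let $\mathcal A$ be the event that*
$$\big|\langle\mathbf Xu,\mathbf Xv\rangle_n-u^T\Sigma v\big|\le\tfrac34\lambda\sqrt{|S|}\;\|u\|_\Sigma\|v\|_\Sigma\tag{10}$$
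*for all $j$, all $S\subset[d]\setminus\{j\}$ with $1\le|S|\le\bar k$, and all $u,v\in W_{S\cup\{j\}}$. Then $\mathbb P(\mathcal A)\ge1-2/(d^2-1)$.*

*Proof.* Let $T=S\cup\{j\}$ and $t=|T|\le2|S|$. Multiplying $\mathbf X$ by a $\Sigma$-orthonormal basis of $W_T$ gives a standard Gaussian matrix with at most $2t$ columns. Apply (F1) with $x=\sqrt{6t\log d}$. Except with probability $2d^{-3t}$, the singular values divided by $\sqrt n$ lie within $\delta:=\lambda\sqrt t/5$ of one.

Since $\lambda\sqrt t\le1/2$, we have $2\delta+\delta^2\le\lambda\sqrt t/2\le\frac34\lambda\sqrt{|S|}$, which gives (10). A union bound over $T$ costs at most $\sum_{t\ge1}2d^{-2t}=2/(d^2-1)$. □

On $\mathcal A$, every such $u$ satisfies
$$\tfrac{13}{16}\|u\|_\Sigma^2\le\|\mathbf Xu\|_n^2\le\tfrac{19}{16}\|u\|_\Sigma^2.\tag{11}$$
The next lemma shows that good contrast vectors exist.

**Lemma 7.** *On $\mathcal A$, we have $\|z_{ij}\|_n\le4\sqrt A$ and $\widehat b_j\le\lambda\sqrt B$ for all $i\ne j$.*

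*Proof.* For $v\in\mathcal V_j$, Cauchy–Schwarz and (11) give
$$v_i=\Theta_{*i}^T\Sigma v\le\sqrt{\Theta_{ii}}\,\|v\|_\Sigma\le2\sqrt A\,\|\mathbf Xv\|_n.$$
Hence $\omega_{ij}\le2\sqrt A$, which proves the first claim.

For the second, put $w_i:=\Theta_{*i}-\Theta_{*j}\Theta_{ij}/\Theta_{jj}$. Its $j$th entry is zero, it has at most $2k$ nonzero entries, and its $i$th entry equals $\|w_i\|_\Sigma^2>0$. Therefore $w_i\in\mathcal V_j$, and
$$\omega_{ij}\ge\frac{\|w_i\|_\Sigma^2}{\|\mathbf Xw_i\|_n}\ge\frac{16}{19}\|\mathbf Xw_i\|_n.$$
So the family $z_i:=\mathbf Xw_i$ is feasible.

Let $v\in\mathcal V_j$ have support $S$, let $x$ be a unit vector supported on $S$, and put $w:=\sum_{i\in S}x_iw_i\in W_{S\cup\{j\}}$. Then
$$w^T\Sigma v=x^Tv,\qquad\|w\|_\Sigma^2=x^T\Theta x-(x^T\Theta_{*j})^2/\Theta_{jj}\le B.$$
By (10) and (11),
$$\Big|\sum_{i\in S}x_i\big(v_i-\langle z_i,\mathbf Xv\rangle_n\big)\Big|\le\lambda\sqrt{|S|B}\;\|\mathbf Xv\|_n.$$
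Maximizing over $x$ and $v$ gives $b_j(z)\le\lambda\sqrt B$. □

**Lemma 8.** *The event $\mathcal E:=\mathcal A\cap\{\Theta\in\mathcal C\}$ has probability at least $1-3d^{-2}$.*

*Proof.* On $\mathcal A$, test (T1) follows from (10) with $u=v=\Theta_{*j}$ and $|S|=1$. If $v$ is supported on $S\not\ni j$, then $\Theta_{*j}^T\Sigma v=0$. Hence (10) and (11) give
$$|\langle\epsilon_j,\mathbf Xv\rangle_n|\le\lambda\sqrt{|S|}\,\|\epsilon_j\|_n\|\mathbf Xv\|_n,$$
which is (T2). The direction of $\epsilon_j$ is uniform and independent of $z_{ij}$. By (F2), test (T3) fails for some pair $(i,j)$ with probability at most $2d^2e^{-n\lambda^2/2}=2d^{-198}$. □

The following is a weighted form of a standard orientation bound for adjacency matrices.

**Lemma 9.** *Let $\mathbf R$ be symmetric, with support contained in that of a positive definite matrix $\Theta$. If every column of $\mathbf R$ has Euclidean norm at most $\nu$, then $\|\mathbf R\|_2\le2\nu\sqrt{a(\Theta)}$.*

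*Proof.* In the ordering that defines $a(\Theta)$, write $\mathbf R=\mathbf U+\mathbf U^T$ with $\mathbf U$ upper triangular. Each row of $\mathbf U$ has norm at most $\nu$, and each column has at most $a(\Theta)$ nonzero entries. By Cauchy–Schwarz,
$$\|\mathbf Ux\|_2^2\le\nu^2\sum_i\sum_{j:\,\mathbf U_{ij}\ne0}x_j^2\le a(\Theta)\,\nu^2\|x\|_2^2.\qquad\square$$

## B Construction of Hidden Neighborhoods

This section prepares the lower bound for the second term of (6). We give each of $r$ variables about $k\log d$ very weak neighbors, each typically shared by about $\sqrt r$ of the variables. Lemmas 10 and 11 show that the neighbors are undetectable, and that each neighborhood is a union of at most $k/4$ sets from a small dictionary. Lemma 12 represents the dictionary by a graphical model of degree four.

**Lemma 10.** *Let $D\ge0$ be an integer and $r=16^D$. There is a random 0–1 matrix $\mathbf T$ with $r$ rows, whose columns are indexed by the leaves of the complete $128$-ary tree of depth $D$, with the following properties.*

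*(a) Each row is the indicator of the $2^D$ leaves of a complete binary subtree of depth $D$.*

*(b) At most $8^D$ columns are nonzero, and all column sums are at most $8\sqrt r$.*

*(c) Let $\mathbf T'$ be an independent copy, and let $\nu(\mathbf T,\mathbf T')$ count the columns that are nonzero in both matrices. Then*
$$\mathbb E\exp\Big(\tfrac18\operatorname{tr}(\mathbf T\mathbf T'^T)+\tfrac18\nu(\mathbf T,\mathbf T')\Big)\le8.$$

*Proof.* Label the children of each internal vertex by triples $(x,y,z)\in[2]\times[4]\times[16]$. All choices below are uniform and independent.

First, for each internal vertex and each $(x,y)$, keep one value of $z$. The vertices joined to the root through kept children form an $8$-ary tree, which we call the *skeleton*. Next, for each row, each internal vertex of the skeleton and each $x$, keep one value of $y$. This gives each row a binary subtree of the skeleton.

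Given the skeleton, each of its $8^D$ leaves has a binomial column sum with mean $r4^{-D}=4^D$. By the Chernoff bound, some column sum exceeds $8\cdot4^D$ with probability at most $8^D2^{-8\cdot4^D}\le1/2$. We define $\mathbf T$ by conditioning on the complementary event, so (a) and (b) hold. Conditioning both copies increases a nonnegative expectation by a factor of at most four. It therefore suffices to bound the unconditioned expectation in (c) by $2$.

*Overlap of the rows.* Fix two skeletons with $N_0$ common leaves. For a vertex $v$ in both, grow independent binary subtrees from $v$ in the two skeletons, as above. Let $O_v$ be the number of leaves they share, and put $f_v:=\mathbb Ee^{O_v/8}-1$. At a leaf, $f_v=\eta:=e^{1/8}-1<0.14$. At an internal vertex,
$$1+f_v=(1+s_1)(1+s_2),\qquad s_x:=\frac1{16}\sum_wf_w,$$
where $w$ runs over the at most four common children with first label $x$.

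Put $\eta_h:=(9/16)^h\eta$, and suppose that $f_w\le\eta_h$ at height $h$. Then $s_x\le\eta_h/4$, so at height $h+1$,
$$f_v\le(1+\eta_h/8)(s_1+s_2)\le\eta_{h+1}.$$
By induction this holds at all heights. Iterating the first inequality and using $\prod_h(1+\eta_h/8)\le2$, we obtain $f_{\rm root}\le2\eta\,16^{-D}N_0$. The $r=16^D$ pairs of corresponding rows are independent given the skeletons, so
$$\mathbb E\Big[\exp\big(\tfrac18\operatorname{tr}(\mathbf T\mathbf T'^T)\big)\,\Big|\,\text{skeletons}\Big]=(1+f_{\rm root})^r\le e^{2\eta N_0}.$$

*Overlap of the skeletons.* We have $\nu(\mathbf T,\mathbf T')\le N_0$ and $2\eta+1/8\le\log2$. It remains to show that $\phi_D:=\mathbb E2^{N_0}-1\le1$. Clearly $\phi_0=1$. For each of the eight pairs $(x,y)$ at the root, the two skeletons agree with probability $1/16$. Hence, by induction,
$$1+\phi_{h+1}=(1+\phi_h/16)^8\le e^{1/2}<2.\qquad\square$$

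**Lemma 11.** *Let $r=16^D\le k/4$, let $g\ge1$ be a power of two, and put*
$$\tau^2:=\frac1{32}\min\Big\{\frac1n,\;\frac1{kg\sqrt r}\Big\}.\tag{12}$$
*There is a random $r\times p$ matrix $\mathbf H$ with entries in $\{0,1\}$, where $p\le g8^gk^{13/4}$, with the following properties.*

*(a) $kg\sqrt r/8\le\|\mathbf H\|_2^2\le2kg\sqrt r$. In particular, $\tau\|\mathbf H\|_2\le1/4$.*

*(b) $\mathbf H=\mathbf C\mathbf F$. Here $\mathbf F$ is a fixed 0–1 matrix with $N\le k^{13/4}2^{18g}$ rows, each containing $g$ ones, and $\mathbf C$ is a random 0–1 matrix with at most $k/4$ ones per row.*

*(c) Let $P_0$ be the law of $n$ independent standard Gaussian pairs $(U_t,\zeta_t)\in\mathbb R^r\times\mathbb R^p$. Let $P_1$ be the law of $(U_t,\zeta_t+\tau\mathbf H^TU_t)_{t\le n}$, where $\mathbf H$ is drawn once, independently. Then $\mathrm{TV}(P_0,P_1)\le1/4$.*

*Proof.* Put $J:=\lfloor k/(4\cdot2^D)\rfloor$ and $L:=8^{g+1}J$. Then
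$$k/8\le J2^D\le k/4,\qquad J^2128^D\le k^2r^{5/4}/16\le k^{13/4}/16.$$
Divide $p:=JLg128^D$ columns into $J$ groups of $L$ equal blocks. Independently in each group, choose one block uniformly and fill it with $\mathbf W:=(\mathbf T_1,\dots,\mathbf T_g)$, a concatenation of independent copies of $\mathbf T$. All other blocks of $\mathbf H$ are zero.

(a) The row sums equal $Jg2^D\le kg/4$ and the column sums are at most $8\sqrt r$, so (F5) gives the upper bound. The $rJg2^D$ ones lie in at most $Jg8^D$ columns. By Cauchy–Schwarz,
$$\|\mathbf H\|_2^2\ge\frac{\|\mathbf H^T\mathbf 1\|_2^2}{r}\ge\frac{(rJg2^D)^2}{rJg8^D}=J2^Dg\sqrt r\ge\frac{kg\sqrt r}{8}.$$

(b) Cut the ones in a row of $\mathbf W$ into $2^D$ pieces of size $g$. If $g\le2^D$, a piece consists of the ones below a vertex of height $\log_2g$ in one of the row's binary subtrees. If $g>2^D$, it consists of all the ones in $g/2^D$ consecutive trees.

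In both cases a piece is determined by its block, its first top vertex, and fewer than $2g$ child labels. The number of possible pieces is therefore at most
$$JL\cdot g128^D\cdot128^{2g}\le k^{13/4}2^{18g}.$$
Let the rows of $\mathbf F$ be their indicators. Each row of $\mathbf H$ is a sum of $J2^D\le k/4$ distinct rows of $\mathbf F$.

(c) The vectors $U:=(U_t)_{t\le n}$ have the same law under $P_0$ and $P_1$. Given $U$, the $J$ groups are independent under both laws. Two independent draws choose the same block of a group with probability $1/L$. By (F4), the conditional $\chi^2$ divergence for one group is
$$\frac1L\Big[\mathbb E_{\mathbf W,\mathbf W'}\exp\Big(\sum_tU_t^T\mathbf QU_t\Big)-1\Big],\qquad\mathbf Q:=\tau^2\mathbf W\mathbf W'^T.$$
By (F5), $\|\mathbf W\|_2^2\le8gr^{3/4}$. By (12), $n\tau^2\le1/32$ and $\tau^2gr^{5/4}\le1/32$. Hence $\|\mathbf Q\|_2\le1/4$. Only columns that are nonzero in both matrices contribute to $\mathbf Q$, so
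$$2n\|\mathbf Q\|_{\mathsf F}^2\le2n\tau^4\cdot8gr^{3/4}\cdot8\sqrt r\;\nu(\mathbf W,\mathbf W')\le\tfrac18\nu(\mathbf W,\mathbf W').$$
For $|\mu|\le1/4$ we have $(1-2\mu)^{-1/2}\le e^{\mu+2\mu^2}$. Applying this to the eigenvalues of the symmetric part of $\mathbf Q$ gives
$$\mathbb E_U\exp\Big(\sum_tU_t^T\mathbf QU_t\Big)\le\exp\big(n\operatorname{tr}\mathbf Q+2n\|\mathbf Q\|_{\mathsf F}^2\big)\le\exp\Big(\tfrac18\operatorname{tr}(\mathbf W\mathbf W'^T)+\tfrac18\nu(\mathbf W,\mathbf W')\Big).$$
The last exponent is a sum over $g$ independent pairs of trees. By Lemma 10(c), the right side has expectation at most $8^g$. The chain rule and (F3) now give $\mathrm{KL}(P_1\|P_0)\le J8^g/L=1/8$, and hence $\mathrm{TV}\le1/4$. □

The next lemma uses the familiar device of splitting a variable into a chain of strongly coupled copies.

**Lemma 12.** *Let $\Gamma$ be a positive semidefinite $N\times N$ matrix and let $m\ge1$. Define $\mathbf E:\mathbb R^N\to\mathbb R^{[N]\times[N+m]}$ by $(\mathbf Ex)_{\alpha\beta}:=x_\alpha$. Then $\mathbf E\Gamma\mathbf E^T$ is a limit of positive definite matrices $\mathbf K$ with $k(\mathbf K^{-1})\le4$.*

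*Proof.* By approximation we may assume $\Gamma\succ0$. Let $\mathbf Q$ and $\mathbf L$ be the symmetric matrices of the quadratic forms
$$\sum_{\alpha,\beta\in[N]}(\Gamma^{-1})_{\alpha\beta}\,y_{\alpha\beta}\,y_{\beta\alpha}\qquad\text{and}\qquad\sum_{\alpha\in[N]}\ \sum_{\beta<N+m}(y_{\alpha\beta}-y_{\alpha,\beta+1})^2.$$
Each column of $\mathbf Q+\kappa\mathbf L$ has at most four nonzero entries. The matrix $\mathbf L$ is positive semidefinite, its kernel is the range of $\mathbf E$, and $\mathbf E^T\mathbf Q\mathbf E=\Gamma^{-1}\succ0$.

Write $\mathbf Q+\kappa\mathbf L$ in blocks along $\ker\mathbf L$ and its orthogonal complement. Block inversion shows that it is positive definite for large $\kappa$. It also shows that the inverse tends to $\mathbf E(\mathbf E^T\mathbf Q\mathbf E)^{-1}\mathbf E^T=\mathbf E\Gamma\mathbf E^T$ as $\kappa\to\infty$. □

## C Main Lemmas

### C.1 Analyzing the Error in One Column

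**Lemma 13.** *On $\mathcal E$, let $\Theta'\in\mathcal C$ satisfy $k(\Theta')\le k$. Every column of $\Theta'-\Theta$ can be written as $u+v$ with*
$$\|u\|_\infty\le C_1A\lambda,\qquad\|v\|_2\le C_1\sqrt{AB}\,k\lambda^2,$$
*where $C_1$ is an absolute constant.*

*Proof.* Fix $j$, put $\delta:=\Theta'_{*j}/\Theta'_{jj}-\Theta_{*j}/\Theta_{jj}$, and let $S$ be the support of $\delta$. Then $j\notin S$, $|S|\le2k$ and $\epsilon_j'-\epsilon_j=\mathbf X\delta$. Put $\eta:=\lambda\sqrt{2k}\le1/4$.

The two residuals have the same image under $\mathbf I-\mathcal P_S$. Test (T2) therefore gives
$$1-\eta^2\le\|\epsilon_j'\|_n^2/\|\epsilon_j\|_n^2\le(1-\eta^2)^{-1}.$$
Combining this with (T1) for both matrices, we get $\|\epsilon_j\|_n+\|\epsilon_j'\|_n\le3\sigma_j$ and
$$\Theta'_{jj}/\Theta_{jj}=1+\theta_1+\theta_2\le2\quad\text{for some }|\theta_1|\le C\lambda,\ |\theta_2|\le Ck\lambda^2.$$
A second use of (T2) gives $\|\mathbf X\delta\|_n=\|\mathcal P_S(\epsilon_j'-\epsilon_j)\|_n\le3\eta\sigma_j$.

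Define $\bar\delta_i:=\langle z_{ij},\mathbf X\delta\rangle_n$ for $i\in S$, and $\bar\delta_i:=0$ otherwise. By (T3), (5) and Lemma 7,
$$\|\bar\delta\|_\infty\le12\sqrt A\,\lambda\sigma_j,\qquad\|\delta-\bar\delta\|_2\le\sqrt B\,\eta\,\|\mathbf X\delta\|_n\le6\sqrt B\,k\lambda^2\sigma_j.$$
Now write
$$\Theta'_{*j}-\Theta_{*j}=\big[\theta_1\Theta_{*j}+\Theta'_{jj}\bar\delta\big]+\big[\theta_2\Theta_{*j}+\Theta'_{jj}(\delta-\bar\delta)\big],$$
and take the two brackets as $u$ and $v$. The bounds follow from $\Theta'_{jj}\sigma_j\le2\sqrt A$, $\|\Theta_{*j}\|_\infty\le A$ and $\|\Theta_{*j}\|_2^2=(\Theta^2)_{jj}\le AB$. □

### C.2 Analyzing the First Term of the Lower Bound

In the rest of Appendix C we assume (9). Put $M:=B/A$ and $q:=\lceil M/16\rceil$, so that
$$M/16\le q\le\min\{M,\,a/8\}.$$
Call a positive definite matrix *admissible* if it has dimension at most $d$, meets the three sparsity constraints, and satisfies $\|\Theta\|_{\max}\le3$ and $\|\Theta\|_2\le3q$. Padding an admissible matrix with an identity block and multiplying it by $A/3$ gives a member of $\mathcal M(k,\rho,a,A,B)$.

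In any dimension, let $\mathbf P:=\mathbf I\otimes\mathbf 1_q$ be the matrix that repeats each coordinate $q$ times, and let $\Pi:=\mathbf I-\mathbf P\mathbf P^T/q$. For $\Omega\succ0$ define
$$\Omega^\sharp:=\mathbf P\Omega\mathbf P^T+\Pi.$$
If $X\sim N(0,\Omega^{-1})$ and $\zeta$ is an independent standard Gaussian vector, then $\mathbf PX/q+\Pi\zeta$ has precision matrix $\Omega^\sharp$. Moreover, for any matrix $\overline\Theta$,
$$\|\overline\Theta-\Omega^\sharp\|_2\ge q\,\big\|q^{-2}\mathbf P^T\overline\Theta\mathbf P-\Omega\big\|_2.\tag{13}$$
So a lower bound for estimating $\Omega$, valid for randomized estimators, becomes $q$ times larger for $\Omega^\sharp$.

**Lemma 14.** *There is a prior on admissible matrices with eigenvalues in $[1/2,2q]$ under which every estimator has spectral error at least $c\min\{q,\rho\sqrt{\log d/n}\}$ with probability at least $1/24$.*

*Proof.* Put
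$$m:=\Big\lfloor\frac{\rho^2}{2aq}\Big\rfloor,\quad m':=\Big\lfloor\frac a{2q}\Big\rfloor,\quad L:=\Big\lfloor\frac d{3qm}\Big\rfloor,\quad r:=m'L,\quad\tau^2:=\min\Big\{\frac{\log d}{32n},\frac1{16mm'}\Big\}.$$
Then $m\ge m'\ge4$, $qm\le k/2$, $L\ge d/(3k)$ and $\rho/4\le q\sqrt{mm'}\le\rho/2$.

*The prior.* Take disjoint sets $I_1,\dots,I_m$ of size $2L$. Independently for each $l$, draw a map $h_l:[r]\to I_l$ uniformly among those that take no value more than $m'$ times. Let $b_i$ be the indicator vector of $\{h_1(i),\dots,h_m(i)\}$. Independently draw fair bits $\gamma_i$ and numbers $t_i$ uniform on $[0,3m\tau^2]$. Let $\mathbf G$ have rows $\tau\gamma_ib_i^T$, and put
$$\Omega:=\begin{pmatrix}\mathbf I+\operatorname{diag}(t_i)&\mathbf G\\\mathbf G^T&\mathbf I\end{pmatrix}.$$
By (F5), $\|\mathbf G\|_2\le1/4$, so the eigenvalues of $\Omega$ lie in $[1/2,2]$. The matrix $\Omega^\sharp$ has dimension at most $3qmL\le d$. Its degree, spectral radius and coloring number are at most $q(1+m)$, $q(1+\sqrt{mm'})$ and $q(1+m')$, respectively. Hence it is admissible, with eigenvalues in $[1/2,2q]$.

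*Testing one bit.* Fix $i$ and condition on $(b_{i'},\gamma_{i'},t_{i'})$ for all $i'\ne i$. Then $h_1(i),\dots,h_m(i)$ are independent, and each is uniform on at least $L$ values. Delete row and column $i$ of $\Omega$. The lower right block of the inverse of the remaining matrix is
$$\mathbf K=\Big(\mathbf I-\tau^2\sum_{i'\ne i}\frac{\gamma_{i'}b_{i'}b_{i'}^T}{1+t_{i'}}\Big)^{-1}.$$
The subtracted matrix is nonnegative with row sums at most $1/16$. By the Neumann series, $\mathbf K$ is nonnegative with row and column sums at most $2$.

Let $t$ be uniform on $[0,m\tau^2]$ and independent of $b_i$. Let $\pi_0$ be the law of $(b_i,0,t)$, and $\pi_1$ the law of $(b_i,1,t+\tau^2b_i^T\mathbf Kb_i)$. Since $0\le b_i^T\mathbf Kb_i\le2m$, the conditional prior of $(b_i,\gamma_i,t_i)$ dominates $(\pi_0+\pi_1)/6$.

Fix $t$. Under both laws, the $i$th data column $x$ has independent $N(0,(1+t)^{-1})$ entries, whatever the value of $b_i$. Given $x$, the two hypotheses differ only in the mean of the other columns. Put $s:=\tau^2\|x\|_2^2$. By (F4), the conditional divergence satisfies
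$$1+\chi^2=\mathbb E\exp(s\,b_i^T\mathbf Kb_i').$$
The vector $v:=\mathbf Kb_i'$ has entries in $[0,2]$ and sum at most $2m$. By independence and convexity,
$$\mathbb E_{b_i}e^{s\,b_i^Tv}\le\exp\Big(\frac1L\sum_h(e^{sv_h}-1)\Big)\le\exp\Big(\frac{me^{2s}}{L}\Big).$$
With probability at least $7/8$ we have $\|x\|_2^2\le8n$, and then $e^{2s}\le\sqrt d$. On that event $me^{2s}/L\le\frac32k^2d^{-1/2}\le3/128$, because $d\ge k^7$ and $k\ge16$. By (F3), the total variation distance between the two hypotheses is at most $1/2$. Hence every estimator of $\gamma_i$ errs with probability at least $1/12$.

*Combining the bits.* Given an estimator of $\Omega$, guess $\gamma_i=1$ when the $i$th row sum of its upper right block exceeds $m\tau/2$. The expected number of wrong guesses is at least $r/12$, so there are at least $r/24$ of them with probability at least $1/24$. On that event, applying the upper right block of the error to the all-ones vector shows that the squared spectral error is at least
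$$\frac r{24}\cdot\frac{(m\tau/2)^2}{2mL}=\frac{mm'\tau^2}{192}.$$
The lemma follows from (13). □

### C.3 Analyzing the Second Term of the Lower Bound

**Lemma 15.** *Suppose that $d^{1/14}\ge3\cdot2^{36}$. For every estimator there is an admissible matrix at which the spectral error is at least $c\min\{q,\sqrt{aq}\,k\log d/n\}$ with probability at least $1/3$.*

*Proof.* Let $g$ be the largest power of two with $3\cdot2^{36g}\le d^{1/14}$. Let $r=16^D$ be the largest power of $16$ with $rq\le a/4$. Then $g\ge c\log d$ and $r\ge a/(64q)$. Take $\tau$ and $\mathbf H=\mathbf C\mathbf F$ from Lemma 11. Take $\mathbf E$ and $\mathbf K$ from Lemma 12, with $\Gamma=\mathbf F\mathbf F^T$ and $m=rq$.

*The models.* Let $\mathbf G$ have rows indexed by $i\in[rq]$ and columns indexed by $[N]\times[N+rq]$. Set
$$\mathbf G_{i,(\alpha,N+i)}:=\tau(\mathbf P\mathbf C)_{i\alpha},$$
and set all other entries to zero. Each row of $\mathbf G$ has at most $k/4$ nonzero entries, each column has at most one, and
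$$\mathbf G\mathbf E\mathbf F=\tau\mathbf P\mathbf H.\tag{14}$$
Define
$$\Theta_{\mathbf G}:=\begin{pmatrix}\mathbf I_r^\sharp+\mathbf G\mathbf K\mathbf G^T&-\mathbf G\\-\mathbf G^T&\mathbf K^{-1}\end{pmatrix}.\tag{15}$$
This is the precision matrix of $(V,Y)$, where $V\sim N(0,(\mathbf I_r^\sharp)^{-1})$ and $Y\mid V\sim N(\mathbf K\mathbf G^TV,\mathbf K)$. Note that $U:=\mathbf P^TV$ is standard Gaussian. We compare $\Theta_{\mathbf 0}$ with the finite mixture over $\mathbf G$, using the same $\mathbf K$ throughout.

*Sparsity.* The dimension is $rq+N(N+rq)\le3k^{13/2}2^{36g}\le d$. The graph is contained in the union of a clique on $rq\le a/4$ nodes, disjoint stars with at most $k/4$ leaves each, and the graph of $\mathbf K^{-1}$. Ordering $V$ before $Y$, we find
$$k(\Theta_{\mathbf G})\le\max\{k/2,5\},\qquad a(\Theta_{\mathbf G})\le\max\{a/4,5\},\qquad\rho(\Theta_{\mathbf G})\le\max\{a/4,4\}+\sqrt k/2.$$
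By (9), all three sparsity constraints hold. The same is true for $\Theta_{\mathbf 0}$.

*Total variation.* The distance between the two laws of the sample is
$$\mathbb E\Big[1-\mathbb E_{\mathbf G}\exp\sum_{t=1}^n\Big(V_t^T\mathbf GY_t-\tfrac12V_t^T\mathbf G\mathbf K\mathbf G^TV_t\Big)\Big]_+,$$
where the $Y_t\sim N(0,\mathbf K)$ are independent of the $V_t$. This expression is defined for every positive semidefinite $\mathbf K$. It is continuous in $\mathbf K$, as one sees by writing $Y_t$ as $\mathbf K^{1/2}$ times a standard Gaussian vector and using bounded convergence.

At $\mathbf K_\infty:=\mathbf E\mathbf F\mathbf F^T\mathbf E^T$ we may take $Y_t=\mathbf E\mathbf F\zeta_t$. By (14), the $t$th summand becomes
$$\tau U_t^T\mathbf H\zeta_t-\tfrac12\tau^2\|\mathbf H^TU_t\|_2^2.$$
The expression therefore equals the distance in Lemma 11(c), which is at most $1/4$. For $\mathbf K$ close enough to $\mathbf K_\infty$, it is at most $1/3$.

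*Separation.* As $\mathbf K\to\mathbf K_\infty$, the matrix $\mathbf G\mathbf K\mathbf G^T$ tends to $\tau^2\mathbf P\mathbf H\mathbf H^T\mathbf P^T$. There are finitely many values of $\mathbf G$. By Lemma 11(a), we can fix $\mathbf K$ so that the distance above is at most $1/3$ and, for every $\mathbf G$,
$$\|\mathbf G\mathbf K\mathbf G^T\|_{\max}\le\tfrac18,\qquad\tfrac1{10}\,q\tau^2kg\sqrt r\le\|\mathbf G\mathbf K\mathbf G^T\|_2\le\tfrac18q.$$

Finally, multiply $Y$ by a large constant. This leaves the total variation distance, the graph and the upper left block of (15) unchanged, and it makes the other blocks arbitrarily small. Since $\|\mathbf I_r^\sharp\|_{\max}\le2$ and $\|\mathbf I_r^\sharp\|_2=q$, all the matrices become admissible.

By (12), every alternative is at spectral distance at least
$$\frac1{320}\min\Big\{\frac{qkg\sqrt r}{n},\;q\Big\}\ge c\min\Big\{\sqrt{aq}\;\frac{k\log d}{n},\;q\Big\}$$
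from the null matrix. By (F3), any estimator errs by at least half this distance with probability at least $1/3$, either under the null or under some alternative. □

## D Proof of the Main Theorems

### D.1 Proof of Theorem 1

We work on the event $\mathcal E$ of Lemma 8. Put $\Delta:=\Theta'-\Theta$ and
$$\mathbf R_{ij}:=(|\Delta_{ij}|-C_1A\lambda)_+.$$
The matrix $\mathbf R$ is symmetric. By Lemma 13, each of its columns has Euclidean norm at most $\nu:=C_1\sqrt{AB}\,k\lambda^2$. Entrywise,
$$|\Delta|\le C_1A\lambda\big(\mathbf S(\Theta)+\mathbf S(\Theta')\big)+\mathbf R.$$
Split $\mathbf R$ into its restriction to the support of $\Theta$ and a remainder, which lies in the support of $\Theta'$. Applying Lemma 9 to both parts gives
$$\|\Delta\|_2\le2C_1A\lambda\rho+4\sqrt a\,\nu,$$
which is (7). Each column of $\Delta$ has at most $2k$ nonzero entries, so $\|\Delta\|_1\le2kC_1A\lambda+\sqrt{2k}\,\nu$, which is (8). Finally, $\Theta\in\mathcal C$ implies $k(\widehat\Theta)\le k$, so both bounds apply to $\widehat\Theta$. □

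### D.2 Proof of Theorem 2

By the reduction in Appendix C.2, and since $q\asymp M$, it suffices to prove the lower bounds
$$c\min\Big\{q,\;\rho\sqrt{\frac{\log d}{n}}\Big\}\qquad\text{and}\qquad c\min\Big\{q,\;\sqrt{aq}\;\frac{k\log d}{n}\Big\}$$
over admissible matrices. The first is Lemma 14. The second is Lemma 15 when $d^{1/14}\ge3\cdot2^{36}$. For smaller $d$, the numbers $q\le a\le k$ are bounded by an absolute constant, and the second expression is at most a constant multiple of the first. □

### D.3 Proof of Theorem 5

The smallest eigenvalue of $\Theta$ is at most $\|\Theta\|_{\max}\le1$, so $\|\Theta\|_2\le\xi$. The upper bound follows from Corollary 3.

For the lower bound, take $a=\rho=k$, $A=1$ and $B=\xi$. Then $4q\le\xi$, so it suffices to use admissible matrices with eigenvalues in $[1/2,2q]$. Lemma 14 supplies the first term.

For the second term, choose $r$ as in Lemma 15 and apply Lemma 11 with $g=1$. Use (15) with $\mathbf K=\mathbf I_p$ and $\mathbf G=\tau\mathbf P\mathbf H$. The dimension is at most $k+8k^{13/4}\le d$. Each row of $\mathbf H$ has at most $k/4$ ones, so the degree is at most $k/2$. With $U=\mathbf P^TV$, the quadratic form of $\Theta_{\mathbf G}$ is
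$$\|U\|_2^2+\|\Pi V\|_2^2+\|Y-\tau\mathbf H^TU\|_2^2.$$
Since $\tau\|\mathbf H\|_2\le1/4$, the eigenvalues lie in $[9/16,\,25q/16]$ and the entries are at most $3$ in absolute value.

By Lemma 11(c), the mixture is within total variation distance $1/4$ of the null model. By Lemma 11(a), the separation is at least
$$q\tau^2k\sqrt r/8\ge c\min\{q,\;\sqrt q\,k^{3/2}/n\}.$$
An application of (F3) completes the proof. □
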